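# Minimax Inference for the Hazard Ratio under Arbitrary Nonproportional Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hazard model $\exp\{\theta_oZ+g_o(t,X)\}$, existing inference for $\theta_o$ requires an estimate of $g_o$ with error $o(n^{-1/4})$, even when treatment is randomized. We determine what is possible with an estimate of any accuracy, or with none. For a treatment with $K$ dose levels we find the minimax risk up to constants, jointly in the sample size, the effect size and the nuisance errors. In a randomized trial where $g_o$ is only known to be bounded, a nonzero effect can be estimated at rate $n^{-(K-1)/(2K-1)}$ and no faster. For a continuous dose the risk is $n^{-1/2}\exp\{(1+o(1))\sqrt{\log\rho\,\log n}\}$, with $\rho$ explicit. If the effect may be near zero, the rate is $n^{-1/3}$ for two arms and $n^{-5/14}$ for any larger number. One family of estimating equations attains all these rates and yields confidence sets.

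*Keywords:* Frailty, Noncollapsibility, Randomized trials, Structure-agnostic estimation, Survival analysis.

## 1 Introduction

Randomization does not protect a conditional hazard ratio from omitted prognostic variables. High-risk subjects leave the arms at different speeds, and the survivors cease to be comparable (Gail et al., 1984; Hernán, 2010). Flexible adjustment is the natural response. Zhong et al. (2022) adjust by a neural network under proportional hazards (PH). Ben Arie and Gorfine (2025) drop PH for the adjustment covariates and fit

$$h_o(t\mid X,Z)=\exp\{\theta_oZ+g_o(t,X)\},\tag{1.1}$$

a model whose information bound goes back to Sasieni (1992). In one of their simulations $Z$ is independent of $X$, yet nominal 95% intervals from the PH network cover about 6% of the time. Their own inference requires that $g_o$ be learned at rate $o(n^{-1/4})$. Since $g_o$ must describe all prognostic variation at all times, this is a strong requirement. We ask how well $\theta_o$ can be estimated when it fails.

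Two lines of work come closest. The first concerns the mixed PH model, in which heterogeneity is a time-constant multiplier. Elbers and Ridder (1982) prove identification. Honoré (1990) and Horowitz (1999) build estimators from short durations, Ishwaran (1996) gives lower bounds for a Weibull baseline, and Ridder and Woutersen (2003) obtain $\sqrt n$ rates for suitable parametric baselines. In (1.1), each subject instead has an unknown function of time.

The second treats nuisance estimates as black boxes (Balakrishnan et al., 2023). With outcome-model error $\delta$ and weighting error $\zeta$, first-order debiasing (Chernozhukov et al., 2018) typically has error $n^{-1/2}+\delta\zeta+\delta^2$ in nonlinear models. Jin and Syrgkanis (2025) show that this is optimal over $L^2$ neighbourhoods for many functionals. Gu (2026) and Hu and Simchi-Levi (2026) give sharp results for partially linear mean regression. Higher-order orthogonality weakens the conditions for $\sqrt n$ inference (Mackey et al., 2018; Bonhomme et al., 2024). None of these results gives the minimax risk in (1.1).

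### 1.1 Contribution 1: The Minimax Risk at Every Nuisance Accuracy

For a fixed nonzero effect and $K$ dose levels, we show that the minimax risk has exact order

$$n^{-1/2}+\delta\zeta+\big(\delta^{K}/n^{K-1}\big)^{1/(2K-1)}.$$

Already with two arms, $\delta^2$ is replaced by $(\delta^2/n)^{1/3}$, which is smaller whenever $\delta>n^{-1/4}$. Theorem 2 also gives the dependence on the effect size and on smoothness in time.

### 1.2 Contribution 2: Randomized Trials without a Nuisance Model

The risk tends to zero even if $\delta$ does not. In a randomized trial where $g_o$ is merely bounded, and censoring depends on $X$ but not on $Z$, the minimax rates are as follows.

| Treatment | $\theta_o\in[a,M]$, $a>0$ | $\theta_o\in[-M,M]$ |
|---|---|---|
| Two arms | $n^{-1/3}$ | $n^{-1/3}$ |
| $K\ge3$ doses | $n^{-(K-1)/(2K-1)}$ | $n^{-5/14}$ |
| Dose in $[0,1]$ | $n^{-1/2}e^{(1+o(1))\sqrt{\log\coth(a/4)\,\log n}}$ | $n^{-5/14}$ |

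The estimators attaining these rates do not use $X$, which may therefore be unrecorded. The lower bounds hold even when $X$ is observed.

Our estimator combines the short-duration idea of the mixed PH literature with higher-order orthogonality. The lower bounds use two known devices: fine random partitions (Robins and Ritov, 1997) and moment matching (Lepski et al., 1999). The main new ingredient is a construction of random hazard paths that imitate a change in $\theta_o$ in all arms at once, at all but the earliest times.

## 2 Model Formulation

Let the event time $U$ and the censoring time $C$ be independent given $(X,Z)$. Follow-up ends at time 1. We observe $n$ independent copies of $(T,\Delta,X,Z)$, where $T=\min(U,C,1)$ and $\Delta=1(U=T)$. Put $N(t)=\Delta1(T\le t)$ and $Y(t)=1(T\ge t)$. The hazard of $U$ is (1.1) with $|\theta_o|\le M$, and we write

$$\lambda_o=e^{g_o},\qquad \Lambda_o(t,x)=\int_0^t\lambda_o(y,x)\,dy.$$

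The covariate $X\in[0,1]^d$ has an arbitrary law. The dose takes values in a set $\mathcal Z$ with $0\in\mathcal Z\subset[0,1]$. Either $\mathcal Z$ has $K\ge2$ points, or $\mathcal Z=[0,1]$ and we write $K=\infty$. Let $\nu$ be the uniform distribution on $\mathcal Z$, and let $\pi_o(z\mid x)$ be the conditional $\nu$-density of $Z$. We call

$$q_o(t,x,z)=\pi_o(z\mid x)\Pr(C\ge t\mid X=x,Z=z)$$

the *design*.

The analyst has a working hazard $\bar\lambda(t,x)$, with time integral $\bar\Lambda$, and a working design $\bar q=\bar\pi\bar G$ of the same form as $q_o$. Both are treated as fixed. They may be networks fitted to an independent sample, or simply constants.

## 3 Estimation Procedure

For a candidate value $\vartheta$, put $u=e^{\vartheta z}$ and $v(z)=(u-1)/\vartheta$, with $v(z)=z$ at $\vartheta=0$. Unmodelled heterogeneity multiplies survival by $\exp\{-u(\Lambda_o-\bar\Lambda)\}$. The coefficient of $u^j$ in this factor is of order $t^j$. We remove the first $k$ terms by a contrast across doses, and control the rest by using only early events.

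Fix an integer $1\le k<K$. If $K<\infty$, choose distinct doses $z_0,\dots,z_k$ and set

$$\omega_\vartheta(z_i)=K\Big/\prod_{j\ne i}\{v(z_i)-v(z_j)\},$$

with $\omega_\vartheta=0$ at other doses. If $K=\infty$, set $\omega_\vartheta=P_k(\ell)\,\partial_z\ell$, where $P_k$ is the Legendre polynomial and $\ell=2v(z)/v(1)-1$.

In both cases $\omega_\vartheta$ is smooth in $\vartheta$, including at zero. The mean value theorem for divided differences, or Rodrigues' formula, gives for every smooth $f$

$$\int\omega_\vartheta f(v)\,d\nu=c_\vartheta f^{(k)}(\bar v)\quad\text{for some }\bar v\in[0,v(1)].\tag{3.1}$$

Here $c_\vartheta$ does not depend on $f$ and is bounded away from zero and infinity on $[-M,M]$.

Let the integer $\beta\ge0$ be the assumed number of time derivatives. Choose a polynomial $\kappa$ with $\int_0^1\kappa=1$ and $\int_0^1y^j\kappa(y)\,dy=0$ for $k\le j<k+\beta$. Take $\kappa=1$ if $\beta=0$. For a window $s\in(0,1]$, define

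$$\psi_\vartheta=\frac{\omega_\vartheta(Z)}s\int_0^s\kappa(t/s)\,\frac{e^{u\bar\Lambda(t,X)}}{u\,\bar q(t,X,Z)}\,\{dN(t)-Y(t)u\bar\lambda(t,X)\,dt\},\qquad u=e^{\vartheta Z}.\tag{3.2}$$

Write $\mathbb P_n$ and $\mathbb P$ for empirical and population means. Given a closed interval $I\subset[-M,M]$, the estimator $\hat\theta$ is the smallest minimizer of $|\mathbb P_n\psi_\vartheta|$ over $I$.

For $k\ge2$ the equation can have distant spurious roots. We call $I$ *admissible* if $\theta_o\in I$ and, when $k\ge2$, also $0\notin I$ and $|\theta_o-\vartheta|\le|\vartheta|/2$ on $I$. A preliminary fit with $k=1$ supplies such an interval when needed.

## 4 Asymptotic Theory

### 4.1 Assumptions

For a function of $t$ and possibly other variables, let $\|f\|_0=\sup|f|$. For $\beta\ge1$, let $\|f\|_\beta=\max_{j\le\beta}\sup|\partial_t^jf|$, where $\partial_t^{\beta-1}f$ is Lipschitz in $t$ and the last derivative is taken almost everywhere. Fix $B\ge1$, and let $0\le\delta\le B$ and $0\le\zeta\le1$.

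**A1.** $\bar\lambda,\bar q\ge1/B$ and $\|\bar\lambda\|_\beta,\|\bar q\|_\beta\le B$.

**A2.** $\lambda_o\ge1/(2B)$ and $\|\lambda_o-\bar\lambda\|_\beta\le\delta$.

**A3.** For some unknown $r(t,x)\ge1/B$ with $\|r\|_\beta\le B$, we have $|q_o/\bar q-r|\le\zeta$.

No regularity in $x$ beyond measurability is assumed, and $\beta=0$ assumes none in $t$. The function $r$ absorbs censoring that depends on $X$ alone. A randomized trial with such censoring therefore has $\bar q=\pi_o$ and $\zeta=0$.

For a working pair satisfying A1, define

$$\mathcal R_n(\Theta,\delta,\zeta)=\inf_{\check\theta}\ \sup\ \mathbb E|\check\theta-\theta_o|.$$

The infimum is over all estimators. The supremum is over laws satisfying A2–A3 with $\theta_o\in\Theta$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(\mathcal Z,B,M,\beta,k)$.

### 4.2 Asymptotic Results

Proofs are in Appendix A.

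**Theorem 1.** *Assume A1–A3 and fix $1\le k<K$. There is $c_0>0$ such that, if $I$ is admissible, $s\le c_0$ and $\zeta\le c_0|\theta_o|^{k-1}$, then*

$$\{\mathbb E(\hat\theta-\theta_o)^2\}^{1/2}\lesssim|\theta_o|^{1-k}\{(ns)^{-1/2}+\delta\zeta\}+|\theta_o|\,\delta^{k+1}s^{k+\beta},$$

*with the convention $0^0=1$.*

At effect size $a>0$, the two terms involving $s$ balance at $s_k(a)=(na^{2k}\delta^{2k+2})^{-1/(2k+2\beta+1)}$. The window $\min\{s_k(a),c_0\}$ gives the rate

$$\mathfrak r_k(a)=a^{1-k}n^{-1/2}+a^{1-k}\delta\zeta+a\left\{\frac{\delta^{k+1}}{(na^{2k})^{k+\beta}}\right\}^{1/(2k+2\beta+1)}.\tag{4.1}$$

Our main result is that no estimator improves on the best choice of $k$.

**Theorem 2.** *Let $K<\infty$. There is $\zeta_0>0$ such that, uniformly over $n\ge1$, $a\in(0,M]$, $\delta\in[0,B]$, $\zeta\in[0,\zeta_0]$ and working pairs satisfying A1,*

$$\mathcal R_n([3a/4,a],\delta,\zeta)\asymp\min\{a,\mathfrak r_1(a),\dots,\mathfrak r_{K-1}(a)\}.$$

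*In particular, for fixed $a$ the risk has order*

$$n^{-1/2}+\delta\zeta+\big(\delta^K/n^{K-1+\beta}\big)^{1/(2K-1+2\beta)}.\tag{4.2}$$

Thus a fixed nonzero effect is $\sqrt n$-estimable if and only if $\delta\zeta=O(n^{-1/2})$ and $\delta=O(n^{-1/(2K)})$. The $n^{-1/4}$ requirement is necessary for the parametric rate with two arms, even under randomization, and unnecessary with three.

We next hold $\delta$ fixed, so that no consistent estimate of $g_o$ is available. Constants may now depend on $\delta$ and $a$.

**Theorem 3.** *Assume A1, and fix $\delta\in(0,B]$ and $0<a<M$.*

*(a) If $K<\infty$, then $\mathcal R_n([a,M],\delta,0)\asymp n^{-(K-1+\beta)/(2K-1+2\beta)}$.*

*(b) If $K=\infty$, then for every $\beta$,*

$$\mathcal R_n([a,M],\delta,0)=n^{-1/2}\exp\Big\{(1+o(1))\sqrt{\log\rho\,\log n}\Big\},\qquad\rho=\coth(a/4).$$

Each additional dose level is worth exactly one time derivative. No finite number of derivatives restores the parametric rate, even with a continuum of doses.

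**Theorem 4.** *Assume A1 and fix $\delta\in(0,B]$. Then*

$$\mathcal R_n([-M,M],\delta,0)\asymp\begin{cases}n^{-(\beta+1)/(2\beta+3)},&K=2,\\[2pt] n^{-(2\beta^2+6\beta+5)/(4\beta^2+14\beta+14)},&3\le K\le\infty.\end{cases}$$

For $\beta=0$ and $K\ge3$, the hardest effects have size $n^{-1/14}$. Smaller effects create less selection bias. Larger ones make the bias easier to remove, because $e^{\theta_oz}$ is further from linear in $z$.

## 5 Inference for the Hazard Ratio

Let $z_{1-\alpha/2}$ be the standard normal quantile, and define

$$\mathcal C_n=\Big\{\vartheta\in I:\ |\mathbb P_n\psi_\vartheta|\le z_{1-\alpha/2}\big(\mathbb P_n\psi_\vartheta^2/n\big)^{1/2}\Big\}.$$

**Theorem 5.** *Fix $k$. Consider any sequence of laws, working pairs, windows and intervals satisfying the conditions of Theorem 1, with $c_0$ small enough. If $ns\to\infty$ and*

$$\sqrt{ns}\,\big(\delta\zeta+|\theta_o|^k\delta^{k+1}s^{k+\beta}\big)\to0,$$

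*then $\Pr(\theta_o\in\mathcal C_n)\to1-\alpha$, and $\mathcal C_n$ has diameter $O_p\{|\theta_o|^{1-k}(ns)^{-1/2}\}$.*

The proof is in Appendix B. In a two-arm trial with $\beta=0$, any window with $1/n\ll s\ll n^{-1/3}$ gives uniformly valid inference without covariate adjustment.

The theorem also applies to the composite Hölder classes of Ben Arie and Gorfine (2025). In each such class, $\lambda_o$ is Hölder continuous with some exponent $\alpha_*>0$. Take any independently fitted hazard whose Lebesgue $L^2$ error is $O_p(n^{-c})$ for some $c>0$, and average it over cubes of side $h$. Its uniform error is then $O_p(h^{\alpha_*}+h^{-(d+1)/2}n^{-c})$, which is polynomially small for suitable $h$. For a randomized continuous dose with $\zeta=0$ and $\theta_o\ne0$, Theorem 5 with $\beta=0$, fixed $s$ and large fixed $k$ gives confidence sets of diameter $O_p(n^{-1/2})$. This holds for every composite class, however low its smoothness.

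## 6 Discussion

Under randomization, the conditional hazard ratio can be estimated at a dimension-free polynomial rate however the covariates act over time. Theorem 2 measures how much a fitted network improves on that rate.

The results rely on the effect being constant in time. The gains from $K\ge3$ also rely on a log-linear dose effect, and the constants deteriorate with $k$. We have not treated vector treatments, adaptation to unknown $(\delta,\zeta,\beta)$, or finite-sample performance.

# Supplementary File

## A Proofs for Section 4

We first study the estimating function. Put $\epsilon=\theta_o-\vartheta$, $\gamma=\lambda_o-\bar\lambda$, $\Gamma=\Lambda_o-\bar\Lambda$, and

$$A_s=\frac1s\,\mathbb E\int_0^s\kappa(t/s)\,r(t,X)\lambda_o(t,X)\,dt,\qquad\Psi(\vartheta)=\int\omega_\vartheta(z)e^{\epsilon z}\,d\nu(z).$$

**Lemma 1.** *Assume A1–A3, let $I$ be admissible, and let $s$ be small enough. Then $A_s\gtrsim1$ and $\Psi(\theta_o)=0$. For $\vartheta\in I$, we have $|\Psi(\vartheta)|\gtrsim|\epsilon||\vartheta|^{k-1}$ and*

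$$|\mathbb P\psi_\vartheta-A_s\Psi(\vartheta)|\lesssim|\epsilon|\big(|\vartheta|^{k-1}s+\zeta\big)+\delta\zeta+|\vartheta|^k\delta^{k+1}s^{k+\beta}.$$

*Proof.* We have $r\lambda_o\ge1/(2B^2)$. This bounds $A_s$ when $\beta=0$. When $\beta\ge1$, use $A_s=\mathbb E(r\lambda_o)(0,X)+O(s)$.

Since $dz/dv=e^{-\vartheta z}$,

$$\frac{d^k}{dv^k}e^{\epsilon z}=\epsilon(\epsilon-\vartheta)\cdots\{\epsilon-(k-1)\vartheta\}\,e^{(\epsilon-k\vartheta)z}.$$

The claims about $\Psi$ follow from (3.1) and admissibility.

The intensity of $N$ is $Ye^{\theta_oZ}\lambda_o$. Conditional independence of $U$ and $C$ therefore gives

$$\mathbb P\psi_\vartheta=\frac1s\,\mathbb E\int_0^s\kappa(t/s)\int\omega_\vartheta\,\frac{q_o}{\bar q}\,\Phi\,d\nu\,dt,\qquad\Phi=e^{u(\bar\Lambda-e^{\epsilon z}\Lambda_o)}\big(e^{\epsilon z}\lambda_o-\bar\lambda\big).$$

Because $|\Phi|\lesssim\delta+|\epsilon|$, replacing $q_o/\bar q$ by $r$ costs $O\{\zeta(\delta+|\epsilon|)\}$.

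Let $J(u,w)=\{e^{u(\bar\Lambda-w\Lambda_o)}-1\}(w\lambda_o-\bar\lambda)$. On compact sets, $J$ and each of its partial derivatives in $(u,w)$ are $O(t)$. Decompose

$$\Phi=\lambda_o(e^{\epsilon z}-1)+\{J(u,e^{\epsilon z})-J(u,1)\}+\gamma e^{-u\Gamma}.\tag{A.1}$$

The first term contributes exactly $A_s\Psi(\vartheta)$.

The second term is $O(|\epsilon|t)$, which suffices for $k=1$. For $k\ge2$, write $e^{\epsilon z}=u^\eta$ with $\eta=\epsilon/\vartheta\in[-1/2,1/2]$. The $k$th derivative in $u$ of $J(u,u^\eta)-J(u,1)$ is $O(|\eta|t)$. Since $du/dv=\vartheta$, (3.1) bounds the contribution by $O(|\epsilon||\vartheta|^{k-1}s)$.

For the third term, $\omega_\vartheta$ annihilates $1,v,\dots,v^{k-1}$, so

$$\int\omega_\vartheta e^{-uy}\,d\nu=e^{-y}\sum_{j\ge k}\frac{(-\vartheta y)^j}{j!}\int\omega_\vartheta v^j\,d\nu=(\vartheta y)^kH_\vartheta(y).$$

Here $H_\vartheta$ and its derivatives are bounded on compact sets, uniformly in $\vartheta$. Also $\Gamma/t=\int_0^1\gamma(ty,x)\,dy$ satisfies $\|\Gamma/t\|_\beta\le\delta$. Hence

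$$r\gamma\int\omega_\vartheta e^{-u\Gamma}\,d\nu=\vartheta^kt^kF(t,x),\qquad\|F\|_\beta\lesssim\delta^{k+1}.$$

The kernel annihilates $t^k$ times the Taylor polynomial of $F$ of degree $\beta-1$ at zero, taken to be zero if $\beta=0$. The remainder contributes $O(|\vartheta|^k\delta^{k+1}s^{k+\beta})$. ∎

**Lemma 2.** *Let $W_n=\sup_{\vartheta\in I}|(\mathbb P_n-\mathbb P)\psi_\vartheta|$ and $\bar\omega=\sup_{\vartheta,z}(|\omega_\vartheta|+|\partial_\vartheta\omega_\vartheta|)$. Then $\mathbb EW_n^2\lesssim\bar\omega^2/(ns)$. The constant depends on $k$ only through $\kappa$.*

*Proof.* Both $|\psi_\vartheta|$ and $|\partial_\vartheta\psi_\vartheta|$ are at most a constant times $\bar\omega\{N(s)/s+1\}$, whose second moment is $O(\bar\omega^2/s)$. For any $\vartheta_1\in I$,

$$W_n\le|(\mathbb P_n-\mathbb P)\psi_{\vartheta_1}|+\int_I|(\mathbb P_n-\mathbb P)\partial_\vartheta\psi_\vartheta|\,d\vartheta.$$

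Apply Minkowski's inequality. ∎

**Proof of Theorem 1.** Put $\varrho_n=\delta\zeta+|\theta_o|^k\delta^{k+1}s^{k+\beta}$. When $k\ge2$, $|\vartheta|\asymp|\theta_o|$ on $I$. When $k=1$, use $|\vartheta|\le|\theta_o|+|\epsilon|$. For small $c_0$, all terms proportional to $|\epsilon|$ in Lemma 1 are then absorbed by $|A_s\Psi|$. Thus

$$|\theta_o|^{k-1}|\vartheta-\theta_o|\lesssim|\mathbb P\psi_\vartheta|+\varrho_n\quad(\vartheta\in I),\qquad|\mathbb P\psi_{\theta_o}|\lesssim\varrho_n.\tag{A.2}$$

The definition of $\hat\theta$ gives $|\mathbb P\psi_{\hat\theta}|\le|\mathbb P\psi_{\theta_o}|+2W_n$. Lemma 2 completes the proof. ∎

We turn to the lower bounds. For a function $c(t,x)$ on $0<t\le1$ whose $\beta$th time derivative is locally Lipschitz, define

$$[c]=\|c\|_\beta+\sup t\,|\partial_t^{\beta+1}c|.$$

Leibniz' rule gives $[c_1c_2]\lesssim[c_1][c_2]$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. If $b(0,x)=0$, $s\le1$ and $i\ge0$, then

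$$[b/t]\lesssim\|b\|_{\beta+1},\qquad\big[\chi(t/s)\,b/t^{i+1}\big]\lesssim(i+1)^{\beta+1}(2/s)^{i+\beta}\|b\|_{\beta+1},\tag{A.3}$$

with constants depending only on $\beta$. The first bound follows from $b/t=\int_0^1(\partial_tb)(ty,x)\,dy$ and the identity

$$t\,\partial_t^{\beta+1}(b/t)=\partial_t^{\beta+1}b-(\beta+1)\partial_t^\beta(b/t).$$

The second follows because the $l$th derivative of $\chi(t/s)t^{-i}$ is $O\{(i+1)^lt^{-i-l}\}$ and vanishes for $t<s/2$. Since $|b|\le t\|b\|_1$, we also have

$$\big\|\partial_t\{(1-\chi(t/s))\,b\}\big\|_{L^2[0,1]}\lesssim s^{1/2}\|b\|_1.\tag{A.4}$$

Let $m\ge\beta+3$ be an integer, and put $L_0(y)=\sinh(y)/y$ and $L_1(y)=L_0(y/m)^m$. Let $\sigma=\delta/(2B^2C_\beta)$, where the constant $C_\beta\ge1$ is specified in the next proof. For a polynomial $p(u)=\sum_ip_i(t,x)u^i$ of degree at most $m-\beta-3$, define

$$\operatorname{size}(p)=\sum_im^{i+\beta+2}\big[p_i/(\sigma t)^{i+1}\big].$$

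If $\delta=0$, only $p=0$ is allowed. The next lemma realizes every polynomial of small size as the effect of heterogeneity.

**Lemma 3.** *If $\operatorname{size}(p)\le1/4$, there is a jointly measurable family of hazards $\lambda_\xi(t,x)$, $\xi\in(0,1)$, each satisfying A2, such that for all $u>0$*

$$\int_0^1e^{-u\Lambda_\xi}\,d\xi=e^{-u\bar\Lambda}\{L_0(u\sigma t)+u\,p(u)L_1(u\sigma t)\}.\tag{A.5}$$

*Proof.* Let $f$ be the density of the mean of $m$ independent uniform variables on $[-1,1]$. Its Laplace transform is $L_1$. It belongs to $C^{m-2}(\mathbb R)$ and is supported on $[-1,1]$. Each convolution factor is bounded by $m/2$ and has a derivative of total variation $m$, so $|f^{(j)}|\le m^{j+1}$ for $j\le m-2$.

Suppress $x$, put $c_i=p_i/(\sigma t)^{i+1}$, and define

$$F(t,w)=\frac{1+w}2+\sum_ic_i(t)f^{(i)}(w),\qquad-1\le w\le1.$$

Then $F(t,-1)=0$, $F(t,1)=1$ and $\partial_wF\ge1/4$. So $F(t,\cdot)$ is a distribution function. Let $Q(t,\xi)$ be its $\xi$-quantile.

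Differentiate $F(t,Q)=\xi$ a total of $l\le\beta+1$ times in $t$. This expresses $\partial_wF\,\partial_t^lQ+\partial_t^lF$ as a fixed polynomial in lower derivatives of $Q$ and in the derivatives $\partial_t^j\partial_w^iF$ with $i\ge1$ and $i+j\le l$. The size condition bounds these mixed derivatives by 1. It also bounds $|\partial_t^lF|$ for $l\le\beta$, and $t|\partial_t^{\beta+1}F|$, by 1. By induction, $[Q(\cdot,\xi)]$ is bounded by a constant depending only on $\beta$. Hence $\|\partial_t(tQ)\|_\beta\le C_\beta$ for such a constant.

Set $\Lambda_\xi=\bar\Lambda+\sigma tQ(t,\xi)$. Let $\lambda_\xi=\bar\lambda+\sigma\partial_t(tQ)$, using an upper limit of difference quotients where the derivative does not exist. Since $C_\beta\sigma\le\min\{\delta,1/(2B)\}$, A2 holds. Integration by parts gives

$$\int_0^1e^{-yQ}\,d\xi=L_0(y)+\sum_ic_iy^{i+1}L_1(y).$$

Taking $y=u\sigma t$ proves (A.5). ∎

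Now compare two coefficients $\theta>0$ and $\theta(1+\eta)$ in $\Theta$, where $0<\eta\le1/3$. With $u=e^{\theta z}$, the second has relative risk $u^{1+\eta}$. Define

$$R(u)=\frac{e^{(u-u^{1+\eta})\bar\Lambda}L_0(u^{1+\eta}\sigma t)-L_0(u\sigma t)}{u\,L_1(u\sigma t)}.$$

Substituting $R$ for $p$ on the right of (A.5) gives the survival function obtained from $p=0$ and coefficient $\theta(1+\eta)$. The task is therefore to approximate $R$ by a polynomial of small size.

The zeros of $L_1$ are nonzero and purely imaginary, and $L_1\to1$ locally uniformly as $m\to\infty$. Thus $R$ is analytic on $\operatorname{Re}u>0$. It is a smooth function of $(\bar\Lambda,\sigma t,\eta)$, and it vanishes if $t=0$, $\eta=0$ or $u=1$. By A1,

$$\|R(u)\|_{\beta+1}\lesssim\eta\quad\text{on compact subsets of }\operatorname{Re}u>0,\text{ uniformly in }m.\tag{A.6}$$

**Lemma 4.** *If $K<\infty$, take $m=K+\beta+2$. If $K=\infty$, let $m$ be arbitrary and $\zeta=0$. There is $c_1>0$, independent of $m$ when $K=\infty$, with the following property. Suppose that a polynomial $p$ and a function $D(t,x,z)$ vanishing at $t=0$ satisfy*

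$$\operatorname{size}(p)\le\tfrac18,\qquad\|D\|_{\beta+1}\le c_1\delta\zeta,\qquad\sup_{x,z}\big\|\partial_t\{R(u)-p(u)-D\}\big\|_{L^2[0,1]}\le\frac{c_1}{\sqrt n},$$

*where $u=e^{\theta z}$. Then $\mathcal R_n(\Theta,\delta,\zeta)\ge\theta\eta/4$.*

*Proof.* We construct two families of laws, indexed by independent uniform variables $(\xi,\xi')$. In both, $X$ is uniform and censoring has survival function $\bar G$.

The first family has coefficient $\theta(1+\eta)$, treatment density $\bar\pi$, and the hazards of Lemma 3 for the zero polynomial.

The second has coefficient $\theta$. If $D=0$, it uses $\bar\pi$ and the hazards for $p$. Otherwise, use $\xi'$ to generate a dose $Z^*=Z^*(x,\xi')$ with density $\bar\pi(\cdot\mid x)$. Put $\zeta'=\zeta/(KB)$ and $\bar D=\int D\bar\pi\,d\nu$. Take the treatment density and polynomial to be

$$(1-\zeta')\bar\pi(z\mid x)+\zeta'K1(z=Z^*),\qquad p^*=p+\bar D+\{D(t,x,Z^*)-\bar D\}/\zeta'.$$

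A3 holds with $r=1$. By (A.3), $\operatorname{size}(p^*)\le1/8+O(c_1)\le1/4$, so Lemma 3 applies.

Let $\bar P_0$ and $\bar P_1$ be the averages of the two families. Under both, $Z$ has conditional density $\bar\pi$. When $D\ne0$, the law of $Z^*$ given $(X,Z)=(x,z)$ mixes $\bar\pi\,d\nu$, with weight $1-\zeta'$, and a point mass at $z$, with weight $\zeta'$. The conditional mean of $p^*$ is therefore $p+D$. Since (A.5) is affine in $p$, in either case the conditional survival functions under $\bar P_0$ and $\bar P_1$ differ by

$$e^{-u\bar\Lambda}\,uL_1(u\sigma t)\,(R-p-D).$$

The prefactor and its time derivative are bounded, and $R-p-D$ vanishes at $t=0$. Both conditional laws of $\min(U,1)$ have a density on $(0,1)$ and an atom at 1 that are bounded below. Their Hellinger distance is thus $O(c_1n^{-1/2})$, and common censoring cannot increase it. For small $c_1$, the total variation distance between $\bar P_0^n$ and $\bar P_1^n$ is at most $1/2$.

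Finally, partition $[0,1]^d$ into $J$ equal cubes and draw $(\xi,\xi')$ independently for each cube. Assumptions A2–A3 are pointwise in $x$, so every resulting law belongs to the model. Given that the $X_i$ occupy distinct cubes, the mixture of sample laws agrees with $\bar P_j^n$. The complementary event has probability at most $n^2/J$. Le Cam's two-point inequality for the two mixtures gives

$$\mathcal R_n\ge\frac{\theta\eta}2\Big(\frac12-\frac{2n^2}J\Big).$$

Let $J\to\infty$. ∎

**Lemma 5.** *If $K<\infty$, put $K'=K$. If $K=\infty$, fix $K'\ge2$ and suppose that $\zeta=0$ and $\theta^{K'}\le n^{-1/2}$. For a small constant $c>0$, which may depend on $K'$, let*

$$\eta=c\min\Big\{1,\ \min_{1\le k<K'}\mathfrak r_k(\theta)/\theta\Big\}.$$

*If $\theta$ and $\theta(1+\eta)$ lie in $\Theta$, then $\mathcal R_n(\Theta,\delta,\zeta)\ge\theta\eta/4$.*

*Proof.* Take $m=K'+\beta+2$ and distinct doses $z_0=0,z_1,\dots,z_{K'-1}$. Put $u_i=e^{\theta z_i}$ and $\Omega_k(u)=\prod_{i<k}(u-u_i)$. Then $|\Omega_k(e^{\theta z})|\lesssim\theta^k$. Since $R(1)=0$, Newton's interpolation formula reads

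$$R(u)=\sum_{k=1}^{K'-1}b_k(t,x)\,\Omega_k(u)+R_*(u).$$

Apply Cauchy's formula for divided differences on a fixed contour around $[1,e^M]$ in the right half-plane. By (A.6), $b_k(0,x)=0$, $\|b_k\|_{\beta+1}\lesssim\eta$ and $\|R_*(e^{\theta z})\|_1\lesssim\eta\theta^{K'}$. The remainder vanishes on $\mathcal Z$ if $K<\infty$, and has norm $O(cn^{-1/2})$ otherwise.

Write $s_k=s_k(\theta)$. Assign each $k$ to one of three groups, according to which term of (4.1) is largest. In the respective groups:

1. $\eta\theta^k\le3cn^{-1/2}$;
2. $\eta\theta^k\le3c\delta\zeta$;
3. $s_k\le1$ and $\eta\le3c\,\delta^{k+1}s_k^{k+\beta}=3c\,\theta^{-k}(ns_k)^{-1/2}$.

Terms in group 1 are hidden by sampling noise. We reproduce group 2 by confounding and group 3 by heterogeneity:

$$D=\sum_{\text{group 2}}b_k\Omega_k(e^{\theta z}),\qquad p(u)=\sum_{\text{group 3}}\chi(t/s_k)\,b_k\Omega_k(u).$$

Then $\|D\|_{\beta+1}\lesssim c\delta\zeta$. By (A.3),

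$$\operatorname{size}(p)\lesssim\sum_{\text{group 3}}\eta\,\delta^{-k-1}s_k^{-k-\beta}\lesssim c.$$

By (A.4),

$$\|\partial_t(R-p-D)\|_{L^2}\lesssim\sum_{\text{group 1}}\eta\theta^k+\sum_{\text{group 3}}\eta\theta^ks_k^{1/2}+cn^{-1/2}\lesssim cn^{-1/2}.$$

Lemma 4 applies when $c$ is small. ∎

**Proof of Theorem 2.** The lower bound is Lemma 5 with $\theta=3a/4$.

For the upper bound, a constant estimator has error at most $a$. The interval $I=[3a/4,a]$ is admissible for every $k$. Let $k$ minimize $\mathfrak r_k(a)$. It remains to verify the condition on $\zeta$ in Theorem 1, which holds for $k=1$ when $\zeta_0$ is small.

The last term of $\mathfrak r_1(a)$ is a weighted geometric mean of $n^{-1/2}$ and $a\delta^2$. So if $\mathfrak r_k(a)\ge a\delta^2$, then

$$\mathfrak r_1(a)\lesssim n^{-1/2}+\delta\zeta+a\delta^2\lesssim\mathfrak r_k(a),$$

and the first-order estimator suffices. Otherwise $a^{1-k}\delta\zeta<a\delta^2$, so $\zeta<Ba^k$. Then $\zeta\le B\zeta_0^{1/k}a^{k-1}$, which is the required condition for small $\zeta_0$.

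For fixed $a$, we have

$$\mathfrak r_k(a)\asymp\delta\zeta+\inf_{s\le1}\{(ns)^{-1/2}+\delta^{k+1}s^{k+\beta}\}.$$

Up to constants, this is smallest at $k=K-1$, giving (4.2). ∎

**Proof of Theorem 3.** Compute $\tilde\theta$ from half of the sample, with $k=1$, $s=n^{-1/3}$ and $I=\Theta$. Theorem 1 gives $\mathbb E(\tilde\theta-\theta_o)^2\lesssim n^{-2/3}$. Define

$$\tilde I=\{\vartheta\in\Theta:|\vartheta-\tilde\theta|\le|\tilde\theta|/8\}.\tag{A.7}$$

If $\tilde\theta\ne0$ and $\theta_o\in\tilde I$, this interval is admissible. For $\Theta=[a,M]$, this fails with probability $O(n^{-2/3})$, which contributes negligibly to the risk. Use $\tilde I$ on the second half of the sample.

Part (a) follows from Theorem 1 with $k=K-1$, and Lemma 5 with $\theta=a$.

*Upper bound in (b).* The model for $\beta=0$ contains the others, so take $\kappa=1$. We let $k$ grow, and constants in this part do not depend on $k$. Since $|P_k|\le1$ and $|P_k'|\le k^2$, we have $|\omega_\vartheta|\lesssim1$ and $\bar\omega\lesssim k^2$. Bound the second term of (A.1) directly, and the third by Taylor's theorem in $u$. This gives

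$$|\mathbb P\psi_\vartheta-A_s\Psi(\vartheta)|\lesssim|\epsilon|s+(Be^Ms)^k.\tag{A.8}$$

The variable $u$ is proportional to $\ell+\ell_0$, where $\ell_0=\coth(\vartheta/2)$. With $\eta=\epsilon/\vartheta$, Rodrigues' formula yields

$$\Psi(\vartheta)=\int_{-1}^1P_k(\ell)u^\eta\,d\ell=\binom\eta k\int_{-1}^1u^\eta\left\{\frac{1-\ell^2}{2(\ell+\ell_0)}\right\}^kd\ell.$$

For $|\eta|\le1/2$, we have $|\binom\eta k|\ge|\eta|/k^2$. The expression in braces has maximum

$$\ell_0-(\ell_0^2-1)^{1/2}=\tanh(\vartheta/4)\ge1/\rho.$$

It is Lipschitz in $\ell$, uniformly over $\vartheta\in[a,M]$. Integrating over an interval of length of order $1/k$ around the maximizer gives $|\Psi(\vartheta)|\gtrsim|\epsilon|k^{-3}\rho^{-k}$.

Put $V_n=\sqrt{\log\rho\,\log n}$, and choose

$$k=\Big\lceil\tfrac12\sqrt{\log n/\log\rho}\Big\rceil,\qquad s=n^{-1/(2k)}/(Be^M).$$

Both $\rho^k$ and $s^{-1/2}$ equal $e^{(1/2+o(1))V_n}$. In particular $s=o(k^{-3}\rho^{-k})$, so the first term in (A.8) is absorbed. The second equals $n^{-1/2}$. The argument for Theorem 1 now bounds the risk by a constant times

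$$k^5\rho^k(ns)^{-1/2}=n^{-1/2}e^{(1+o(1))V_n}.$$

*Lower bound in (b).* Fix $1<\rho_3<\rho_2<\rho_1<\rho$. Set

$$\theta=a,\qquad\eta=n^{-1/2}\exp\sqrt{\log\rho_3\log n},\qquad m=\lceil\log n\rceil.$$

Let $\ell(u)$ map $[1,e^a]$ affinely onto $[-1,1]$, and expand $R(u)=\sum_{k\ge0}b_k(t,x)T_k(\ell(u))$ in Chebyshev polynomials.

We use Bernstein's bound (Trefethen, 2013, Theorem 8.1). If a function is analytic and bounded by $S$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho_1$, its $k$th Chebyshev coefficient is at most $2S\rho_1^{-k}$ in modulus. The point $u=0$ corresponds to $\ell=-\coth(a/2)=-(\rho+\rho^{-1})/2$. The closed ellipse therefore lies in $\operatorname{Re}u>0$. Applying the bound to $R$ and its time derivatives, (A.6) gives $\|b_k\|_{\beta+1}\lesssim\eta\rho_1^{-k}$. Also $b_k(0,x)=0$.

We switch on each degree at its own time. Let $t_k=m^6\eta^{1/(k+\beta)}$ and

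$$p(u)=b_0+\sum_{k\ge1:\ t_k\le1}\chi(t/t_k)\,b_k\,T_k(\ell(u)).$$

Its degree is at most $\log(1/\eta)/(6\log m)=o(m)$. By the Chebyshev recurrence, the absolute coefficients of $T_k(\ell(u))$ sum to at most $C_2^k$ for a constant $C_2$. By (A.3), the $k$th summand has size at most a constant times

$$\eta\,C_2^k\,m^{k+\beta+2}\sigma^{-k-1}(k+1)^{\beta+1}(2/t_k)^{k+\beta}.$$

For large $n$, this size is at most $\eta(m^5/t_k)^{k+\beta}=m^{-k-\beta}$. The term $b_0$ has size $O(m^{\beta+2}\eta)$. Hence $\operatorname{size}(p)\to0$.

Use (A.4) for the retained terms and $t_k>1$ for the omitted ones. Then

$$\|\partial_t(R-p)\|_{L^2}\lesssim\eta\sum_{k\ge1}\rho_1^{-k}t_k^{1/2}\lesssim\eta m^3\sup_{k\ge1}\rho_2^{-(k+\beta)}\eta^{1/(2k+2\beta)}\le\eta m^3e^{-\sqrt{2\log\rho_2\,\log(1/\eta)}}.$$

The last step is the arithmetic–geometric mean inequality. Since $2\log(1/\eta)\sim\log n$ and $\rho_3<\rho_2$, the bound is $o(n^{-1/2})$. Lemma 4 with $D=0$ gives $\mathcal R_n\ge a\eta/4$ for large $n$. Let $\rho_3\uparrow\rho$. ∎

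**Proof of Theorem 4.** For $K=2$, apply Theorem 1 with $k=1$, $I=[-M,M]$ and $s=n^{-1/(2\beta+3)}$. Theorem 3(a) gives the matching lower bound.

Let $K\ge3$. Put $\mu=4\beta^2+14\beta+14$ and $a_n=n^{-1/\mu}$. The last term of $\mathfrak r_k(a_n)$ has order $a_nn^{-h(k)}$, where

$$h(k)=\Big(1-\frac{2k}\mu\Big)\frac{k+\beta}{2k+2\beta+1},\qquad h(1)=h(2)=\frac{2(\beta+1)(\beta+2)}\mu.$$

The claimed rate is $a_nn^{-h(1)}$. On $[1,\mu/2)$, the function $h$ is a product of positive concave functions and so is log-concave. Beyond this range it is nonpositive. Thus $h(k)\le h(1)$ for every integer $k\ge1$. Lemma 5 with $\theta=a_n$, and with $K'=\mu/2$ if $K=\infty$, proves the lower bound.

For the upper bound, construct $\tilde\theta$ and $\tilde I$ as in (A.7), with $\Theta=[-M,M]$. The event $|\tilde\theta-\theta_o|>a_n/8$ has probability $O(n^{-2/3+2/\mu})=o(n^{-1/2})$, so we may work on its complement. Use the second half of the sample as follows.

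If $|\tilde\theta|\le a_n$, take $k=1$, $I=\Theta$ and $s=\min\{s_1(a_n),c_0\}$. Then $|\theta_o|\le9a_n/8$, and Theorem 1 gives conditional risk $O\{\mathfrak r_1(a_n)\}$.

Otherwise, take $k=2$, $I=\tilde I$ and $s=\min\{s_2(|\tilde\theta|),c_0\}$. This interval is admissible and $|\theta_o|\asymp|\tilde\theta|$. The conditional risk is $O\{\mathfrak r_2(|\tilde\theta|)\}$, which is $O\{\mathfrak r_2(a_n)\}$ because $\mathfrak r_2$ is decreasing.

Since $na_n^4\ge1$, both $\mathfrak r_1(a_n)$ and $\mathfrak r_2(a_n)$ have order $a_nn^{-h(1)}$. ∎

## B Proofs for Section 5

**Proof of Theorem 5.** The variable $\varphi=s\psi_{\theta_o}$ is uniformly bounded. For small $c_0$, A3 bounds $q_o$ away from zero. Also $\int\omega_{\theta_o}^2\,d\nu\gtrsim1$, by (3.1) with $f(v)=v^k$. The $dN$ part of $\varphi$ therefore has second moment of order $s$, while the $dt$ part is $O(s)$. Hence $\mathbb P\varphi^2\asymp s$ for small $c_0$.

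By (A.2), $|\mathbb P\varphi|\lesssim s\varrho_n=o(\sqrt{s/n})$. Since $ns\to\infty$, Lindeberg's theorem gives

$$\sqrt n\,\mathbb P_n\varphi\big/(\mathbb P\varphi^2)^{1/2}\ \xrightarrow{D}\ N(0,1).$$

The variance of $\mathbb P_n\varphi^2$ is $O(s/n)$, so $\mathbb P_n\varphi^2/\mathbb P\varphi^2\to1$ in probability. This proves the coverage statement.

By the envelope in Lemma 2, $\sup_{\vartheta\in I}\mathbb P_n\psi_\vartheta^2=O_p(1/s)$. Thus, uniformly over $\vartheta\in\mathcal C_n$,

$$|\mathbb P\psi_\vartheta|\le W_n+O_p\{(ns)^{-1/2}\}=O_p\{(ns)^{-1/2}\}.$$

The diameter bound follows from (A.2). ∎
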